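\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lb}{\mathrm{lb}}

\title{A Tangent-Map Proof of Global Convergence for the\\
Adaptive Balanced Penalty Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hoang, Le and Thang
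that the \emph{Adaptive Balanced Penalty} (ABP) algorithm converges to a
solution of the \emph{Bi-Level Scalarized Split Problem} (BSSP).
The original proof builds a convex surrogate for the image-feasibility penalty
at every iteration.
We replace that construction by one observation: every tangent map of the
objective vector sends feasible points into the target set.
The projection inequality then applies exactly as for a linear problem, and
one telescoped estimate, used twice, gives full-sequence convergence.
No hypothesis is added.
The same observation gives the approximate convergence theorem for a positive
bound gap, with sharper bounds.
\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}[itemsep=0pt]
\item Global convergence of ABP from a single elementary lemma.
\item No surrogate, no derivative of a distance function, and no
  Robbins--Siegmund lemma.
\item Varying weights, arbitrary tie-breaking and unbounded sets are all covered.
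\end{itemize}

\noindent\textbf{Keywords:} Multi-objective optimization; Split feasibility
problem; Penalty method; Subgradient method

\section{Introduction}\label{sec:intro}

In multi-objective optimization, a decision maker often supplies both a
preference among the objectives and a region of acceptable outcomes.
\emph{Controllable Pareto Front Learning} deals with the preference by
learning a map from preference vectors to solutions \citep{navon2021}.
The region leads to a \emph{Split Feasibility Problem} (SFP) in the sense of
\citet{censor1994}, a connection developed by \citet{tuan2024}.

\citet{hoang2026} combined the two requirements in the BSSP and proposed the
ABP algorithm to solve it.
Their main result, Theorem~4.17, says that the iterates converge to a solution
under convexity, step-size and zero-gap assumptions.
Their proof is the only one we know.
At each iteration it encloses the target set in a half-space and forms the
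squared distance from the objective vector to that half-space.
This surrogate is shown to be convex, to minorize the true penalty, and to
match it to first order.
A Lyapunov analysis with an iteration-dependent merit function follows.
Sixteen numbered statements in their Section~4 lead up to the theorem.

Our argument draws on three classical ideas.
For a \emph{linear} map, moving the projection inequality through the adjoint
is a standard step in the analysis of CQ methods \citep{byrne2002,lopez2012}.
That linearizing a convex constraint discards no feasible point is the
principle behind the cutting planes of \citet{kelley1960}; linearization has
also been used to design algorithms for the nonlinear SFP
\citep[see the discussion in][]{xu2018}.
Finally, our passage to the limit is the usual one for subgradient methods
with square-summable steps \citep{correa1993,alber1998,anstreicher2009}, and
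the closing tail estimate appears, for example, in \citet{bonettini2016}.
The outline of \citet{hoang2026}, with one inner-product bound for each of the
three directions, follows the same pattern, and we keep that outline.
What we add is that the first two ideas, together with free disposal, make the
surrogate and its supporting theory unnecessary.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=3pt]
\item \textbf{A tangent map in place of the surrogate.}
  We linearize the objective map and leave the target set unchanged.
  Each of the three inner-product bounds then takes one line
  (Lemma~\ref{lem:key}).
\item \textbf{A short proof of global convergence.}
  We measure progress by one fixed continuous function whose zero set is the
  solution set, so that feasibility and optimality of the limit are obtained
  together (Theorem~\ref{thm:main}).
\item \textbf{Sharper bounds for a positive gap.}
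  As a by-product, the optimality error in the approximate convergence theorem
  disappears, and the feasibility errors no longer depend on the size of the
  search directions (Theorem~\ref{thm:approx}).
\end{enumerate}

\noindent\textit{Organization.}
Section~\ref{sec:prelim} recalls the three elementary facts we use, and
Section~\ref{sec:problem} sets up the BSSP\@.
Section~\ref{sec:convergence} states the algorithm and the results, which are
proved in Appendix~\ref{app:proofs}.
Section~\ref{sec:conclusion} compares the two proofs.
Appendix~\ref{app:closure} gives an example concerning closedness of the
target set.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, inequalities between vectors are componentwise, and
$[t]_+:=\max(t,0)$.

\begin{definition}[Metric projection]
For a nonempty closed convex set $S$, let $P_S(a)$ be the point of $S$ nearest
to $a$.
It satisfies $\ip{a-P_S(a)}{P_S(a)-s}\ge0$ for $s\in S$.
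Adding $\norm{a-P_S(a)}^2$ to both sides gives
\begin{equation}\label{eq:proj}
  \ip{a-P_S(a)}{a-s}\ge\dist^2(a,S)\qquad\forall\,s\in S.
\end{equation}
\end{definition}

\begin{definition}[Tangent map]
Let $\calF=(f_1,\dots,f_m)\colon\R^n\to\R^m$ be differentiable, with Jacobian
$J_\calF$.
Its \emph{tangent map} at $x$ is $u\mapsto\calF(x)+J_\calF(x)(u-x)$.
A convex function lies above its tangents, so if every $f_i$ is convex, then
\begin{equation}\label{eq:tan}
  \calF(x)+J_\calF(x)(u-x)\le\calF(u)\qquad\forall\,x,u\in\R^n.
\end{equation}
\end{definition}

\begin{definition}[Extended downward hull]
For a nonempty convex set $Q\subset\R^m$, put $Q^+:=Q-\R^m_+$ and let $D$ be
the closure of $Q^+$.
The set $Q^+$ is convex and stable under subtraction of nonnegative vectors.
Both properties pass to the closure.
Thus $D$ is a nonempty closed convex set with \emph{free disposal}:
\begin{equation}\label{eq:free}
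  y\le y',\quad y'\in D\quad\Longrightarrow\quad y\in D.
\end{equation}
\end{definition}

\section{Problem formulation}\label{sec:problem}

The data are an objective map $\calF$, a decision set $C\subset\R^n$, a target
region $Q\subset\R^m$ and a preference vector $r\in\R^m_{>0}$.
With $z_i^*:=\inf_{x\in C}f_i(x)$, the Chebyshev scalarization is
\[
  \varphi(x):=\max_{i=1,\dots,m}r_i\bigl(f_i(x)-z_i^*\bigr).
\]
\citet{hoang2026} define the feasible set $\calS$ as the common zero set of
the penalties $H(x):=\frac12\dist^2(x,C)$ and
$G(x):=\frac12\dist^2(\calF(x),Q^+)$.
Since $\dist(\cdot,Q^+)=\dist(\cdot,D)$, for closed $C$ the problem is
\begin{equation}\tag{BSSP}
  \min_{x\in\calS}\varphi(x),\qquad \calS=\{x\in C:\calF(x)\in D\}.
\end{equation}
We write $\varphi^*$ for its optimal value and
$\Omega:=\{x\in\calS:\varphi(x)=\varphi^*\}$ for its solution set.
The \emph{lower bound} is $\varphi_\lb:=\inf_{x\in C}\varphi(x)$, and the
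\emph{bound gap} is $\sigma:=\varphi^*-\varphi_\lb\ge0$.

\begin{remark}[Relation to the original formulation]\label{rem:closure}
The original algorithm projects onto $Q^+$, which Lemma~2.1 of
\citet{hoang2026} asserts to be closed.
That assertion holds for compact or polyhedral $Q$, but not for every closed
convex $Q$ (Appendix~\ref{app:closure}), so we project onto $D$.
Nothing is lost: whenever a nearest point in $Q^+$ exists, it is also the
nearest point in $D$.
Every sequence generated by the original algorithm is therefore covered below,
with the same sets $\calS$ and $\Omega$.
\end{remark}

\section{Algorithm and convergence analysis}\label{sec:convergence}

\subsection{Algorithm and assumptions}

The method and the hypotheses are those of \citet{hoang2026}.

\begin{algo}[ABP]\label{alg:abp}
Choose $x^0\in\R^n$ and $\mu>0$.
For $k=0,1,2,\dots$, let $i_k$ be any index attaining the maximum in
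$\varphi(x^k)$, and compute
\begin{gather*}
  \Delta_k:=\varphi(x^k)-\varphi_\lb,\qquad
  \rho^k:=\calF(x^k)-P_D\bigl(\calF(x^k)\bigr),\\
  w^k:=r_{i_k}\nabla f_{i_k}(x^k),\qquad
  z^k:=x^k-P_C(x^k),\qquad
  v^k:=J_\calF(x^k)^T\rho^k,\\
  d^k:=\alpha_k\mathbf 1_{\{\Delta_k\ge0\}}w^k+\beta_kz^k+\gamma_kv^k,\qquad
  \eta_k:=\max(\mu,\norm{d^k}),\\
  x^{k+1}:=x^k-\frac{\lambda_k}{\eta_k}\,d^k.
\end{gather*}
\end{algo}

\begin{assumption}\label{ass:all}\mbox{}
\begin{enumerate}[label=(A\arabic*),leftmargin=*,itemsep=2pt]
\item $\calF$ is continuously differentiable on $\R^n$.
\item $C$ and $Q$ are nonempty closed convex sets, and all $z_i^*$ are finite.
\item The functions $f_1,\dots,f_m$ are convex.
\item $\Omega\ne\emptyset$.
\item $\lambda_k>0$, $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2<\infty$.
\item $\alpha_k\in[\underline\alpha,\bar\alpha]$,
  $\beta_k\in[\underline\beta,\bar\beta]$ and
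  $\gamma_k\in[\underline\gamma,\bar\gamma]$, where these are fixed compact
  subintervals of $(0,\infty)$.
\item (Zero gap.) $\varphi_\lb=\varphi^*$.
\end{enumerate}
\end{assumption}

\subsection{Convergence results}

\subsubsection{Key gradient inequalities}

\begin{lemma}\label{lem:key}
Under \textup{(A1)--(A3)}, for every $u\in\calS$ and $k\ge0$,
\begin{align}
  \ip{w^k}{x^k-u}&\ge\varphi(x^k)-\varphi(u),\label{eq:w}\\
  \ip{z^k}{x^k-u}&\ge\dist^2(x^k,C),\label{eq:z}\\
  \ip{v^k}{x^k-u}&\ge\dist^2(\calF(x^k),D).\label{eq:v}
\end{align}
(Proof in Appendix~\ref{app:key}.)
\end{lemma}

\noindent\textit{Inequality~\eqref{eq:v} does the job of the surrogate.
It holds because the tangent map at $x^k$ sends $u$ into $D$.}

\subsubsection{Convergence theorems}

Lemma~\ref{lem:key} yields one estimate for the distance from the iterates to
an arbitrary solution.
Started at the initial iterate, the estimate produces a cluster point in
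$\Omega$.
Restarted near that cluster point, it keeps all later iterates close to it.

\begin{theorem}[Global convergence]\label{thm:main}
If Assumption~\ref{ass:all} holds, then the iterates of
Algorithm~\ref{alg:abp} converge to a point of $\Omega$.
(Proof in Appendix~\ref{app:main}.)
\end{theorem}

This is Theorem~4.17 of \citet{hoang2026}.
Their companion result for a positive gap follows from the same lemma.

\begin{theorem}[Approximate convergence]\label{thm:approx}
If \textup{(A1)--(A6)} hold and $\{x^k\}$ is bounded, then $\{x^k\}$ has a
cluster point $\hat x$ with
\[
  \varphi(\hat x)\le\varphi^*,\qquad
  \dist^2(\hat x,C)\le\frac{\bar\alpha\sigma}{\underline\beta},\qquad
  \dist^2(\calF(\hat x),D)\le\frac{\bar\alpha\sigma}{\underline\gamma}.
\]
(Proof in Appendix~\ref{app:approx}.)
\end{theorem}

\begin{remark}[Comparison of constants]
The corresponding bounds in Theorem~4.22 of \citet{hoang2026} are
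$\varphi^*+C_*\varepsilon_0/\underline\alpha$,
$2C_*\varepsilon_0/\underline\beta$ and $2C_*\varepsilon_0/\underline\gamma$.
There $\varepsilon_0\ge\sigma$ and $C_*=\bar\alpha\bar\eta/\mu\ge\bar\alpha$,
with $\bar\eta$ an upper bound for $\{\eta_k\}$.
\end{remark}

\begin{remark}[Convexity of $G$]
The surrogate was introduced on the grounds that $G$ may be non-convex.
Under (A2) and (A3), $G$ is in fact convex.
If $a\le b$, then $P_D(b)-(b-a)\in D$ by~\eqref{eq:free}, so
$\dist(a,D)\le\dist(b,D)$.
Hence $G$ is a nondecreasing convex function of the convex functions $f_i$.
With constant weights, ABP can thus be viewed as a normalized subgradient
method of the type studied by \citet{alber1998}.
That view requires the gradient formulas for $H$ and $G$, and varying weights
change the objective at each step.
Our proof uses neither the convexity nor the differentiability of $H$ and $G$.
\end{remark}

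\section{Conclusion}\label{sec:conclusion}

Global convergence of ABP follows from \eqref{eq:proj}--\eqref{eq:free}, a
telescoping sum and the Bolzano--Weierstrass theorem.

\textit{Summary of the simplification.}
Table~\ref{tab:compare} lists the parts of the original proof that are no
longer needed.
The two proofs share the expansion of the squared distance to a solution, the
boundedness of $\{\eta_k\}$, and the use of $\sum_k\lambda_k=\infty$.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proof of \citet{hoang2026}, in their numbering,
and what replaces them.}\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.57\textwidth}p{0.37\textwidth}@{}}
\toprule
Original ingredient & Replacement\\
\midrule
Sign of $\rho^k$; half-space relaxation; formula, convexity, gradient and
minorization property of the surrogate (Corollary~2.4, Lemmas~4.3--4.5, 4.8)
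& The tangent map sends $\calS$ into $D$\\
Convexity and differentiability of $H$, via infimal convolution and Danskin's
theorem (Lemma~4.1)
& The projection inequality~\eqref{eq:proj}\\
Iteration-dependent merit function and a separate argument for the sign of
$\Delta_k$ (Propositions~4.15, 4.16)
& One continuous function with zero set $\Omega$\\
Robbins--Siegmund lemma and convergence of the distance to every solution
(Lemma~4.10, Proposition~4.11)
& A second use of estimate~\eqref{eq:tele}\\
\bottomrule
\end{tabular}
\end{table}

\textit{Limitations.}
Like the original theorem, Theorem~\ref{thm:main} concerns the deterministic
convex problem with zero gap.
It makes no claim about the stochastic, non-convex training of hypernetworks.

\appendix
\section{Full proofs for Section~\ref{sec:convergence}}\label{app:proofs}

\subsection{Gradient inequalities: proof of Lemma~\ref{lem:key}}\label{app:key}

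\noindent\textbf{Lemma~\ref{lem:key}} \textit{(restated).
Under \textup{(A1)--(A3)}, inequalities \eqref{eq:w}--\eqref{eq:v} hold for
all $u\in\calS$ and $k\ge0$.}

\begin{proof}
Inequality~\eqref{eq:z} is~\eqref{eq:proj} with $S=C$.
Put $y:=\calF(x^k)+J_\calF(x^k)(u-x^k)$.
By~\eqref{eq:tan} we have $y\le\calF(u)\in D$, so $y\in D$ by~\eqref{eq:free}.
Now~\eqref{eq:proj} with $S=D$ gives
\[
  \ip{v^k}{x^k-u}=\ip{\rho^k}{\calF(x^k)-y}\ge\dist^2(\calF(x^k),D).
\]
Finally, for $i=i_k$, the inequality $y_i\le f_i(u)$ gives
\[
  \ip{w^k}{x^k-u}=r_i\bigl(f_i(x^k)-y_i\bigr)
  =\varphi(x^k)-r_i(y_i-z_i^*)\ge\varphi(x^k)-\varphi(u).\qedhere
\]
\end{proof}

\subsection{Global convergence: proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Theorem~\ref{thm:main}} \textit{(restated).
Under \textup{(A1)--(A7)}, $x^k\to x^\infty$ for some $x^\infty\in\Omega$.}

\begin{proof}
The function
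\[
  E(x):=[\varphi(x)-\varphi^*]_++\dist^2(x,C)+\dist^2(\calF(x),D)
\]
is continuous and nonnegative, and it vanishes exactly on $\Omega$.
Let $u\in\Omega$ and
$c:=\min(\underline\alpha,\underline\beta,\underline\gamma)$.
By (A7), the right side of~\eqref{eq:w} equals $\Delta_k$, so
Lemma~\ref{lem:key} gives $\ip{d^k}{x^k-u}\ge cE(x^k)$.
Since $\norm{d^k}\le\eta_k$, expanding the square gives
\begin{equation}\label{eq:step}
  \norm{x^{k+1}-u}^2\le\norm{x^k-u}^2
  -\frac{2\lambda_k}{\eta_k}\ip{d^k}{x^k-u}+\lambda_k^2.
\end{equation}
Summing, we obtain for all $u\in\Omega$ and $N>K\ge0$
\begin{equation}\label{eq:tele}
  \norm{x^N-u}^2+2c\sum_{k=K}^{N-1}\frac{\lambda_k}{\eta_k}E(x^k)
  \le\norm{x^K-u}^2+\sum_{k=K}^\infty\lambda_k^2.
\end{equation}

\textit{Step 1.}
Take $K=0$ and any $u\in\Omega$.
Then~\eqref{eq:tele} shows that $\{x^k\}$ is bounded and that
$\sum_k(\lambda_k/\eta_k)E(x^k)<\infty$.
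By continuity, $J_\calF(x^k)$, $\norm{z^k}=\dist(x^k,C)$ and
$\norm{\rho^k}=\dist(\calF(x^k),D)$ are bounded, and so is $\eta_k$ by (A6).
Thus $\sum_k\lambda_k/\eta_k=\infty$, which forces $\liminf_kE(x^k)=0$.
The bounded sequence $\{x^k\}$ therefore has a cluster point $x^\infty$ with
$E(x^\infty)=0$, that is, $x^\infty\in\Omega$.

\textit{Step 2.}
Take $u=x^\infty$ and let $\varepsilon>0$.
Since $x^\infty$ is a cluster point and $\sum_k\lambda_k^2<\infty$, some $K$
makes the right side of~\eqref{eq:tele} smaller than $\varepsilon$.
Then $\norm{x^N-x^\infty}^2<\varepsilon$ for all $N>K$.
\end{proof}

\subsection{Approximate convergence: proof of Theorem~\ref{thm:approx}}
\label{app:approx}

\begin{proof}
Fix $u\in\Omega$ and consider the continuous function
\[
  \tilde E(x):=[\varphi(x)-\varphi_\lb]_+
  +\frac{\underline\beta}{\bar\alpha}\dist^2(x,C)
  +\frac{\underline\gamma}{\bar\alpha}\dist^2(\calF(x),D).
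\]
The right side of~\eqref{eq:w} is now $\Delta_k-\sigma$, and
$\mathbf 1_{\{\Delta_k\ge0\}}(\Delta_k-\sigma)\ge[\Delta_k]_+-\sigma$.
Hence Lemma~\ref{lem:key} and (A6) give
$\ip{d^k}{x^k-u}\ge\alpha_k(\tilde E(x^k)-\sigma)$.
Inequality~\eqref{eq:step} does not use (A7), and summing it shows that the
partial sums of
\[
  \sum_k\frac{\alpha_k\lambda_k}{\eta_k}\bigl(\tilde E(x^k)-\sigma\bigr)
\]
are bounded above.
As in Step~1, boundedness of $\{x^k\}$ implies that of $\{\eta_k\}$, so
$\sum_k\alpha_k\lambda_k/\eta_k=\infty$.
Therefore $\liminf_k\tilde E(x^k)\le\sigma$, and some cluster point $\hat x$
has $\tilde E(\hat x)\le\sigma$.
Each of the three nonnegative terms of $\tilde E(\hat x)$ is then at most
$\sigma$.
Since $\varphi_\lb+\sigma=\varphi^*$, this gives the three bounds.
\end{proof}

\section{Closedness of the downward hull}\label{app:closure}

This example supports Remark~\ref{rem:closure} and is not used in the proofs.
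The set
\[
  Q:=\{y\in\R^3:y_1<0,\ y_2\ge-1/y_1\}
\]
is closed and convex, but $Q^+=\{y:y_1<0\}$ is not closed.

Moreover, the conclusion $\calF(x^\infty)\in D$ cannot in general be replaced
by $\calF(x^\infty)\in Q^+$, even if every projection onto $Q^+$ along the run
exists and some solution is mapped into $Q^+$.
Take this $Q$ with
\[
  C=[-1,0]\times\{0\}\times[-2,2],\qquad
  \calF(x)=(x_1-x_2,\ x_3,\ -x_3),\qquad r=(\tfrac13,\tfrac13,\tfrac13).
\]
Then $\varphi(x)=\frac13\max(x_1-x_2+1,\,|x_3|+2)$.
The point $(-1,0,0)$ minimizes $\varphi$ over $C$ and is mapped into $Q^+$, so
(A4) and (A7) hold.
Run ABP from $x^0=(0,1,0)$ with unit weights, $\mu=1$ and $\lambda_k=1/(k+2)$.
If $x_1^k=0$ and $x_2^k>0$, then $\calF(x^k)\in Q^+$, $v^k=0$, and $w^k$ is
parallel to the third axis.
Hence $x_1^{k+1}=0$ and $x_2^{k+1}=(1-\lambda_k/\eta_k)x_2^k>0$.
By induction, $\calF(x^k)\in Q^+$ for all $k$.
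By Theorem~\ref{thm:main} the iterates converge to a point of $C$.
Thus $x_1^\infty=x_2^\infty=0$, and $\calF(x^\infty)\notin Q^+$.

\end{document}
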